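# Square-Root Regret for Dynamic Pricing and Ordering with Perishable Inventory, Nonparametric Noise, and Change-Points

Claude

*Autonomous unpublished manuscript*

A retailer sets the price and the order-up-to level of a perishable product for $T$ periods with lost sales. Mean demand follows a generalized linear model with a known smooth link and unknown parameters. The additive demand noise and the perished proportion have unknown distributions, and the environment changes at $\mathscr C$ unknown times that are fixed in advance. For demand parameters that shift by at least a fixed amount, Keskin, Li, and Song (2022) proved regret of order $T^{2/3}(\log T)^{1/2}$ under nonparametric noise and $T^{1/2}\log T$ under exponential-family noise. They described both rates as optimal up to logarithms. We improve both. Given the minimum shift, but neither $\mathscr C$ nor $T$, our policy has regret $O(\sqrt{(\mathscr C+1)T})$, with no logarithmic factor, for any noise of bounded variance. A lower bound matches this rate for every $\mathscr C\ge1$. A second version needs no minimum shift, allows the noise and perishability distributions to change as well, and has regret $O(\sqrt{(\mathscr C+1)T\log T})$. Both bounds persist when lost sales are unobserved, provided that demand is bounded, the largest order covers it with positive probability, and every price has a positive margin.

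*Key words:* dynamic pricing, perishable inventory, change-point detection, censored demand, minimax regret.

## 1. Introduction

### 1.1. Overview and Practical Motivations

A seller of fresh produce has to learn how demand responds to price, how variable that demand is, and how much stock will spoil. What has been learned can become obsolete without warning. Keskin, Li, and Song (2022), henceforth KLS, document these features in supermarket data and build a joint pricing and ordering model around them.

Their main theorem suggests that a parametric description of the demand noise is very valuable, since it lowers regret from roughly $T^{2/3}$ to roughly $T^{1/2}$. This matters because their data reject standard noise distributions for some products. Their theorem also requires that lost sales be observed, which is rarely possible in a physical store. They study censoring numerically and leave its analysis open.

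We show that a parametric noise model does not affect the optimal order of regret. Under explicit conditions, neither does the observation of lost sales.

### 1.2. Main Contributions and Qualitative Insights

**1.2.1. The exact order of regret.** Suppose that only the demand parameters change and that their distinct values are at least a known distance apart. We prove that the minimax regret is of order $\sqrt{\mathscr CT}$ for all $1\le\mathscr C<T$. For fixed $\mathscr C$, this lowers the nonparametric exponent of KLS from $2/3$ to $1/2$ and removes the logarithm from their parametric bound. The noise needs only a bounded variance, and the profit function need not be concave or differentiable.

**1.2.2. Arbitrary changes.** Suppose instead that the demand parameters, the noise distribution, and the perishability distribution may all change by arbitrary amounts. Our bound then grows by a factor of only $\sqrt{\log T}$. For fixed $\mathscr C$, it is still smaller than both bounds of KLS.

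**1.2.3. Censored demand.** Both guarantees hold with censored sales if demand is bounded, the largest order covers it with positive probability, and margins are positive. The retailer seldom needs to overstock in order to see demand. Nearly optimal orders already reveal the lower tail of the demand distribution, and this tail is enough to compare prices.

### 1.3. Related Literature

For pricing without inventory, Besbes and Zeevi (2011) and Keskin and Zeevi (2017) obtain $O(\sqrt T\log T)$ regret under abrupt changes. Zhao et al. (2023) identify the square-root dependence on the number of changes, up to logarithms. Jiang and Zhao (2026) attain it without conditions on the size or spacing of the changes. For ordering without pricing, Amiri et al. (2026) attain it under censoring and zero lead time, again up to logarithms.

The closest work on joint decisions, apart from KLS, assumes a stationary environment. With censoring, Han et al. (2026) prove $O(\sqrt T\log T)$ regret for a parametric contextual model with strongly concave profit, and $O(T^{2/3}\sqrt{\log T})$ without concavity. Chen et al. (2024) treat nonparametric demand curves, for which the optimal exponent without concavity is $3/5$. Xu et al. (2025b) obtain $\tilde O(\sqrt T)$ regret for pricing and allocation with linear, observed demand, where $\tilde O$ hides logarithms. They point out that regression feedback beats the generic $T^{2/3}$ rate of Lipschitz bandits, and our improvement of the exponent rests on the same observation. Xu et al. (2025a) study linear demand censored by exogenous inventory.

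Several of these papers allow covariates, gradual drift, or lead times, which we do not. Table 1 compares the results on changing environments.

**Table 1. Regret bounds under abrupt changes**

| | Decisions | Censoring | Minimum shift | Regret |
|---|---|---|---|---|
| Keskin and Zeevi (2017) | price | no | needed | $O(\sqrt T\log T)$, fixed $\mathscr C$ |
| Jiang and Zhao (2026) | price | no | not needed | $\tilde O(\sqrt{(\mathscr C+1)T})$ |
| Amiri et al. (2026) | order | yes | not needed | $\tilde O(\sqrt{(\mathscr C+1)T})$ |
| KLS, parametric noise | both | no | needed | $O(\sqrt T\log T)$, fixed $\mathscr C$ |
| KLS, nonparametric noise | both | no | needed | $O(T^{2/3}\sqrt{\log T})$, fixed $\mathscr C$ |
| Theorem 1(a) | both | yes, under (3) | needed | $O(\sqrt{(\mathscr C+1)T})$ |
| Theorem 1(b) | both | yes, under (3) | not needed | $O(\sqrt{(\mathscr C+1)T\log T})$ |

We borrow several tools. Our learning step uses successive elimination (Even-Dar et al. 2006), confidence levels that relax with precision (Audibert and Bubeck 2009), barycentric spanners (Awerbuch and Kleinberg 2008), and the reduced-sample estimator discussed by Kaplan and Meier (1958). Our detection step draws on random retesting at several scales (Auer et al. 2019, Wei and Luo 2021) and on sequential tests separated by idle spells (Banerjee and Veeravalli 2013).

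We add three ingredients: a sampling rule for censoring caused by random spoilage, random restarts that tolerate undetected changes, and a self-tuning test schedule that requires no union bound over time.

**Organization of the paper.** §2 gives the model and §3 the policy. §4 states the main results, §5 presents the propositions behind them, and §6 concludes. Appendix A contains the proofs.

## 2. Problem Formulation

### 2.1. Basic Model Elements

In period $t$, the retailer sees the inventory $x_t$ and chooses an action $(p_t,y_t)$ with $y_t\ge x_t$ from
$$\mathscr A=[p_{\min},p_{\max}]\times[y_{\min},y_{\max}]\subset(0,\infty)^2 .$$
A proportion $q_t$ of the stock $y_t$ then perishes. Demand and next period's inventory are
$$D_t=g(\alpha_t+\beta_tp_t)+\varepsilon_t,\qquad x_{t+1}=[(1-q_t)y_t-D_t^+]^+, \tag{1}$$
with $x_1\le y_{\max}$. The shocks $\varepsilon_t\sim F_t$ and $q_t\sim G_t$ are all independent. Throughout the paper we assume the following.

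- The vector $\theta_t=(\alpha_t,\beta_t)$ lies in a known compact rectangle $\Theta$.
- The known link $g$ is twice continuously differentiable, with $g'>0$.
- $F_t$ has mean zero and variance at most a known $\sigma^2$.
- $G_t$ is a distribution on $[0,1]$ with mean at least $q_{\min}>0$.

These conditions include the light-tailed noise and beta perishability of KLS. We have made two points explicit. First, their detection proof also relies on $g'>0$. Second, (1) is their recursion whenever demand is nonnegative, and it stipulates that a negative demand creates no stock. Some such convention is needed for normal noise, since otherwise $x_{t+1}$ could exceed $y_{\max}$ and leave no feasible action.

The *environment* $M_t=(\theta_t,F_t,G_t)$ forms an unknown deterministic sequence. Let $\mathscr C$ be the number of periods $t\in\{2,\dots,T\}$ with $M_t\ne M_{t-1}$. We call the sequence *separated* if $F_t$ and $G_t$ are constant and any two distinct values of $\theta_t$ are at least $\delta_{\min}>0$ apart. This is the case studied by KLS.

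Let $h,b,w,c$ be the known unit costs of holding, lost sales, disposal, and ordering. For $M=(\theta,F,G)$, write $\mu(p)=g(\alpha+\beta p)$, $D=\mu(p)+\varepsilon$, $Z=(1-q)y$, and $\bar q=\mathbb Eq$. The single-period profit of KLS is
$$\begin{aligned}Q_M(p,y)&=p\mu(p)-(h-c)\mathbb E(Z-D)^+-(b+p)\mathbb E(D-Z)^+-(w\bar q+c)y\\&=-b\mu(p)+m(p)y-\Lambda(p)\,\mathbb E(Z-D)^+ .\end{aligned}\tag{2}$$
Here $m(p)=(b+p)(1-\bar q)-w\bar q-c$ is the *margin*, and $\Lambda(p)=h-c+b+p$.

### 2.2. Admissible Policies and Performance Metric

We consider two kinds of feedback.

- **Setting N** (nonparametric). The retailer observes $q_t$ and $D_t$. This includes both settings of KLS.
- **Setting C** (censored). The retailer observes $q_t$ and the sales $\min\{D_t,(1-q_t)y_t\}$. In this setting only, we assume known constants $\bar D,\gamma,m_0>0$ such that, for every environment and price,
$$0\le D\le\bar D\ \text{ a.s.},\qquad \mathbb P\{(1-q)y_{\max}\ge\bar D\}\ge\gamma,\qquad m(p)\ge m_0. \tag{3}$$

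Under the beta perishability of KLS, a suitable $\gamma$ exists as soon as $y_{\max}>\bar D$.

An admissible policy $\pi$ chooses feasible actions from past observations and may randomize. The *loss* of an action is $\ell_M(a)=\max_{\mathscr A}Q_M-Q_M(a)$, and the *regret* is
$$\Delta^\pi(T)=\mathbb E\sum_{t=1}^T\ell_{M_t}(p_t,y_t).$$
This benchmark ignores the constraint $y_t\ge x_t$. Hence $\Delta^\pi(T)$ is at least the regret of KLS, whose benchmark obeys that constraint.

By (2), $Q_M$ is bounded and Lipschitz in $y$, uniformly in $M$. We measure profit in a unit for which $\ell_M\le1$. The letter $K$ denotes constants that depend only on $g,\Theta,\mathscr A$, the costs, and the bounds assumed above. In the analysis of separated sequences, they may also depend on $\delta_{\min}$. They never depend on $T$ or $\mathscr C$.

## 3. Audited Pricing and Ordering (APO) Policy

The policy selects a *target* $(p_t,\hat y_t)\in\mathscr A$ and orders up to $y_t=\max\{\hat y_t,x_t\}$. To "play" an action means to select it as the target. In Setting C, the policy records only $q_t$ and $\min\{D_t,Z_t\}$, where $Z_t=(1-q_t)\hat y_t$. These can be computed from the observations and do not depend on $x_t$. Ties are broken by a fixed measurable rule.

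### 3.1. Pilots and Trials

A *pilot of size $n$* plays $(p_{\min},y_{\max})$ and $(p_{\max},y_{\max})$ for $n$ periods each and averages the demand at each price. In Setting C, it uses only the periods with $Z_t\ge\bar D$, and an empty average is zero. It returns the $\tilde\theta\in\Theta$ whose two mean demands are closest to these averages in Euclidean distance.

A *trial* estimates profit on a set of actions while playing mostly in or near that set. Such actions may not reveal mean demand under censoring, so we use another measure of location. In Setting C, fix $\bar\Lambda>\max|\Lambda|$ and define
$$\rho=\min\Big\{\frac\gamma2,\frac{m_0}{4\bar\Lambda}\Big\},\qquad \zeta=\frac4{m_0},\qquad \lambda(P)=\frac1\rho\int_0^\rho P^{-1}(v)\,dv,\qquad \kappa=\lambda(F).$$
Thus $\lambda(P)$ is the lower-tail mean, or conditional value-at-risk, of the distribution $P$. In Setting N, put $\zeta=\kappa=0$.

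Let $\nu=\mu+\kappa$, let $H$ be the distribution function of $\varepsilon-\kappa$, and let $\Psi(x)=\int(x-u)^+H(du)$. A trial estimates the shifted profit
$$Q^\circ_M(p,y):=Q_M(p,y)-b\kappa=-b\nu(p)+m(p)y-\Lambda(p)\int\Psi\big((1-q)y-\nu(p)\big)\,G(dq). \tag{4}$$
Fix a known bound $B$ on $y_{\max}$, on $|\mu|$, and in Setting C on $\bar D$. Then $|\nu|\le B$. Let $I=[-2B,2B]$.

A *level-$j$ trial on a compact set $S\subseteq\mathscr A$* uses $n=n_04^j$, where the perfect square $n_0\ge4$ is fixed in §5.2. It has four steps.

1. **Linearization.** Run a pilot of size $\sqrt n$ to obtain $\tilde\theta=(\tilde\alpha,\tilde\beta)$. Put
$$\tilde\mu(p)=g(\tilde\alpha+\tilde\beta p),\qquad \phi(p)=\big(1,\ g'(\tilde\alpha+\tilde\beta p),\ p\,g'(\tilde\alpha+\tilde\beta p)\big).$$

2. **Location.** Choose *anchors* $(p^i,y^i)\in S$, $i=1,2,3$, such that $\phi(p)=\sum_i\omega_i(p)\phi(p^i)$ on $S$ with continuous coefficients $|\omega_i|\le1$. By Cramer's rule, a basis of maximal volume for the span of $\phi$ on $S$ has this property. If the span has dimension below three, repeat an anchor with coefficient zero.

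   Play $(p^i,\min\{y^i+\zeta2^{-j},y_{\max}\})$ for $n$ periods for each $i$. In Setting N, let $\hat\nu_i$ be the average demand. In Setting C, keep the $\lceil\rho n/2\rceil$ periods with the largest $Z_t$, and let $z_0$ be the smallest $Z_t$ kept. Let $\hat\nu_i$ be $\lambda$ of the empirical distribution of $\min\{D_t,z_0\}$ over those periods. Define
$$\hat\nu(p)=\tilde\mu(p)+\sum_i\omega_i(p)\big(\hat\nu_i-\tilde\mu(p^i)\big),\quad\text{clipped to }[-B,B].$$

3. **Perishability.** Play $(p^1,y^1)$ for $n$ periods. Record the perished proportions $q'_1,\dots,q'_n$ and their empirical distribution $\hat G$.

4. **Noise.** For each $s\le n$, choose $(p_s,y_s)\in S$ to maximize $(1-q'_s)y-\hat\nu(p)$. Play these $n$ actions in nondecreasing order of $y_s$. With $D_s,q_s$ the outcomes of action $s$, put
$$\xi_s=D_s-\hat\nu(p_s),\qquad U_s=(1-q_s)y_s-\hat\nu(p_s).$$
In Setting N, let $\hat\Psi(x)=n^{-1}\sum_s(x-\xi_s)^+$. In Setting C, let
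$$\hat H(u)=\frac{\sum_s\mathbb I\{\xi_s\le u<U_s\}}{\sum_s\mathbb I\{u<U_s\}},\qquad \hat\Psi(x)=\int_{-2B}^x\hat H(u)\,du,$$
with $0/0=0$. Sales determine these indicators.

The trial returns the continuous function $\hat Q$ on $S$ obtained by substituting $\hat\nu,\hat\Psi,\hat G$ into (4), including in $m(p)$. Its length is $N_j=2\sqrt n+5n$, so $8\cdot4^j\le N_j\le K4^j$.

### 3.2. Ladders

A *ladder* starts from $S_0=\mathscr A$ and proceeds through levels $j=0,1,\dots$. At level $j$, it runs an odd number $r_j$ of level-$j$ trials on $S_j$ and takes their pointwise median $\hat Q_j$. With $\epsilon_j=2^{-j}/24$, it then sets
$$S_{j+1}=\Big\{a\in S_j:\hat Q_j(a)\ge\max_{S_j}\hat Q_j-6\epsilon_j\Big\}.$$

### 3.3. Audits

Time is divided into *epochs*. In each epoch, a *background* task learns and earns, and *audits* occasionally interrupt it. An audit of type $i\in\{0,1,\dots\}$ is a sequence of *checks* of that type, each of which passes or fails. The audit closes as soon as its passes outnumber its failures.

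An epoch begins with a counter $V=0$ and follows three rules.

1. **Opening.** At the start of each period, consider in increasing order the available types that are smaller than the type of every open audit. For type $i$, toss a coin with heads probability $2^{-i}/(V+2^i)$. At the first heads, open an audit of that type, add $2^i$ to $V$, and stop tossing.
2. **Priority.** Give the period to the open audit of smallest type, or to the background if no audit is open. Interrupted tasks later resume where they stopped.
3. **Alarm.** Suppose that, for some $i$, the epoch has seen $v$ completed checks of type $i$ and more than $i+v/4$ of them failed. Then discard everything and begin a new epoch.

The policy has two versions. Neither uses $T$ or $\mathscr C$.

**APO-S, for separated sequences.** The epoch opens with a pilot of constant size $n_1$, whose output is denoted by $\bar\theta$. Afterwards, type 0 is the only available type. A check is a pilot of size $n_1$, and it fails if $\|\tilde\theta-\bar\theta\|>\delta_{\min}/4$.

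The background starts after the opening pilot and keeps a clock that counts only its own periods. For each $k\ge0$, it draws an integer $\tau_k$ uniformly from $[4^k,2\cdot4^k)$. At time $\tau_k$, it abandons its current ladder and starts ladder $k$, which has levels $0,\dots,k$ and $r_j=2(k-j)+1$. Because $N_k\ge8\cdot4^k$, each ladder is replaced before it ends.

**APO-G, for general sequences.** The background is a single ladder with $r_j=2j+3$. Type $i$ becomes available when level $i$ is complete. A check of type $i$ is a level-$i$ trial on $S_i$. It fails if its output differs from $\hat Q_i$ by more than $2\epsilon_i$ somewhere on $S_i$.

## 4. Main Results

**THEOREM 1.** *Under the assumptions of §2.1, the following hold in Setting N and, under (3), in Setting C.*

*(a) There is a constant $K_1$, depending also on $\delta_{\min}$, such that for every separated sequence APO-S satisfies*
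$$\Delta^\pi(T)\le K_1\sqrt{(\mathscr C+1)T}\qquad\text{for all }T\ge2 .$$

*(b) There is a constant $K_2$ such that for every sequence of environments APO-G satisfies*
$$\Delta^\pi(T)\le K_2\sqrt{(\mathscr C+1)T\log T}\qquad\text{for all }T\ge2 .$$

*Neither constant depends on $\mathscr C$ or $T$.*

KLS infer that the exponent $2/3$ is optimal from the lower bound of Kleinberg (2005). That bound concerns the class of all Lipschitz reward functions, and Theorem 1 shows that it does not extend to the subclass (2). The next theorem gives the correct lower bound.

**THEOREM 2.** *There are a constant $c_0>0$ and an instance satisfying §2.1 and (3), with known $F$ and $G$ and only two possible values of $\theta_t$, for which the following holds. For all $1\le C<T$, every admissible policy has*
$$\Delta^\pi(T)\ge c_0\sqrt{CT}$$
*on some separated sequence with at most $C$ changes, even if demand is fully observed.*

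In this instance, $F$ is a rescaled beta distribution and the inventory constraint never binds. The lower bound therefore also applies to exponential-family noise and to regret as defined by KLS. Its proof repeats the hidden-change argument of Besbes and Zeevi (2011) over consecutive blocks. Zhao et al. (2023) prove a bound of the same order for pricing alone.

**Remark (deterministic policies).** KLS do not allow randomization, but their model supplies it. Their $G$ is a beta distribution with parameters in a compact rectangle. Let $G_*$ be the beta distribution function at the lower-left corner of that rectangle. Then $dG/dG_*\le K$, so $G_*(q_1)$ has a density at most $K$ on $[0,1]$. Spend period 1 observing $q_1$, and use the binary digits of $G_*(q_1)$ as random bits thereafter. Target losses and the number of target decreases are nonnegative and do not depend on inventory. Their expectations thus grow by at most a factor $K$. Since our proof bounds regret by these two quantities, Theorem 1 also holds for a deterministic policy in their model.

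## 5. Theoretical Analysis

Regret has four sources: leftover inventory, estimation errors, contaminated data, and detection errors. We treat them in this order.

### 5.1. Regret Due to Leftover Inventory

**PROPOSITION 1.** *For any nonanticipating choice of targets,*
$$\mathbb E\sum_{t\le T}(y_t-\hat y_t)\le K\big(1+\mathbb E\,\#\{t<T:\hat y_{t+1}<\hat y_t\}\big).$$

Each decrease of the target thus costs a constant, which is why Step 4 of a trial sorts its actions. The proof is an overshoot recursion in the style of Huh and Rusmevichientong (2009).

### 5.2. Regret Due to Estimation Errors

Write $\|\cdot\|_S$ for the supremum norm on $S$.

**PROPOSITION 2.** *Suppose that the environment equals $M$ throughout the task in question.*

*(a) A pilot of size $n$ satisfies $\mathbb E\|\tilde\theta-\theta\|^2\le K/n$.*

*(b) If $\ell_M\le2^{-j}$ on $S$, a level-$j$ trial on $S$ satisfies $\mathbb E\|\hat Q-Q^\circ_M\|_S\le K_0(n_04^j)^{-1/2}$, where $K_0$ does not depend on $n_0$.*

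Call a trial *accurate* if $\|\hat Q-Q_M^\circ\|_S\le\epsilon_j$. Call a pilot of size $n_1$ *accurate* if $\|\tilde\theta-\theta\|\le\delta_{\min}/8$. By Markov's inequality, we can fix $n_0$ and $n_1$ so that, under the hypotheses of Proposition 2,
$$\mathbb P\{\text{the task is inaccurate}\}\le2^{-8}. \tag{5}$$

Say that $M$ *fits* level $j$ of a ladder if $\|\hat Q_j-Q^\circ_M\|_{S_j}\le3\epsilon_j$. In that case, a maximizer of $Q_M$ that lies in $S_j$ survives into $S_{j+1}$, and every survivor then has loss at most $12\epsilon_j=2^{-j-1}$. Induction gives
$$M\text{ fits levels }0,\dots,j-1\quad\Longrightarrow\quad\ell_M\le2^{-j}\text{ on }S_j. \tag{6}$$

Give a level-$j$ trial the *weight* $2^j$. It spends at most $K2^j$ periods in its pilot and at most $K4^j$ periods within distance $\zeta2^{-j}$ of $S_j$. When (6) applies, its total loss is therefore at most $K$ times its weight.

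### 5.3. Regret Due to Contaminated Data

A brief change may escape detection and still corrupt a ladder. Random restarts make this unlikely.

**PROPOSITION 3.** *Run the background of APO-S for $L$ periods on a deterministic sequence of environments with at most $C$ changes. Fix any environment $M$, and suppose that at most $\Phi$ periods have an environment other than $M$. Then the expected total loss of the targets is at most $K(\sqrt{(C+1)L}+\Phi)$, and at most $K\sqrt L$ trials are started.*

### 5.4. Regret Due to Detection Errors

Let $J$ be the number of epochs, and let $L_e$ be the length of epoch $e$. Let $W_e$ be the sum of $2^i$ over all checks started in epoch $e$, where $i$ is the type of the check. The number of available types is at most $\chi$, where $\chi=1$ for APO-S and $\chi=1+\log_4T$ for APO-G.

At the start of period $t$, define the *alert type* $i(t)$ as follows.

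- For APO-S, $i(t)=0$ if $\bar\theta$ has been computed and $\|\theta_t-\bar\theta\|\ge\delta_{\min}/2$.
- For APO-G, $i(t)$ is the first completed level that $M_t$ does not fit.

In all other cases, $i(t)$ is undefined. Period $t$ is *exposed* if $i(t)$ is defined and the period is not given to an audit of type at most $i(t)$. Put
$$X=\sum_{t\text{ exposed}}2^{-i(t)} .$$

**PROPOSITION 4.** *Both versions satisfy the following bounds.*

*(a) (False Alarms)* $\ \mathbb EJ\le2(\mathscr C+1)$.

*(b) (Cost of Audits)* $\ \mathbb E\sum_eW_e^2\le K\chi T\ $ *and* $\ \mathbb E\sum_eW_e\le K\sqrt{\chi(\mathscr C+1)T}$.

*(c) (Cost of Delay)* $\ \mathbb EX\le K\sqrt{\chi(\mathscr C+1)T}$.

An epoch is allowed a constant probability of ending in a false alarm, so the checks need no high-confidence guarantee. The idea behind part (c) is that an audit of the alert type tends to stay open until the environment changes again or the epoch ends. The alarm rule limits total auditing time, so few audits can do this for long.

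Propositions 1–4 together yield Theorem 1.

## 6. Concluding Remarks

With separated changes, the minimax regret of joint pricing and ordering is of order $\sqrt{\mathscr CT}$ for $\mathscr C\ge1$. The order is the same for known noise, for nonparametric noise, and for censored demand under (3).

Three limitations remain. Without separation, our upper and lower bounds differ by a factor $\sqrt{\log T}$. We have not shown that the conditions in (3) are necessary. Finally, our constants are conservative, and we make no claim about performance over horizons as short as those in the case study of KLS.

## References

Amiri, N. H., Sinclair, S. R., and Udenio, M. (2026). Non-stationary inventory control with lead times. arXiv:2602.05799.

Audibert, J.-Y. and Bubeck, S. (2009). Minimax policies for adversarial and stochastic bandits. *Conference on Learning Theory*.

Auer, P., Gajane, P., and Ortner, R. (2019). Adaptively tracking the best bandit arm with an unknown number of distribution changes. *Conference on Learning Theory*.

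Awerbuch, B. and Kleinberg, R. (2008). Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74(1):97–114.

Banerjee, T. and Veeravalli, V. V. (2013). Data-efficient quickest change detection in minimax settings. *IEEE Transactions on Information Theory*, 59(10). arXiv:1211.3729.

Besbes, O. and Zeevi, A. (2011). On the minimax complexity of pricing in a changing environment. *Operations Research*, 59(1):66–79.

Chen, B., Wang, Y., and Zhou, Y. (2024). Optimal policies for dynamic pricing and inventory control with nonparametric censored demands. *Management Science*, 70(5).

Even-Dar, E., Mannor, S., and Mansour, Y. (2006). Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *Journal of Machine Learning Research*, 7:1079–1105.

Han, Z., Ding, Z., and Zhang, J. (2026). Learning to price and stock under contextual and censored demand. arXiv:2609.06083.

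Huh, W. T. and Rusmevichientong, P. (2009). A nonparametric asymptotic analysis of inventory planning with censored demand. *Mathematics of Operations Research*, 34(1):103–123.

Jiang, F. and Zhao, Z. (2026). On non-stationary dynamic pricing: Adaptivity and optimality. arXiv:2607.24115.

Kaplan, E. L. and Meier, P. (1958). Nonparametric estimation from incomplete observations. *Journal of the American Statistical Association*, 53(282):457–481.

Keskin, N. B., Li, Y., and Song, J.-S. (2022). Data-driven dynamic pricing and ordering with perishable inventory in a changing environment. *Management Science*, 68(3):1938–1958.

Keskin, N. B. and Zeevi, A. (2017). Chasing demand: Learning and earning in a changing environment. *Mathematics of Operations Research*, 42(2):277–307.

Kleinberg, R. (2005). Nearly tight bounds for the continuum-armed bandit problem. *Advances in Neural Information Processing Systems*, 697–704.

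Wei, C.-Y. and Luo, H. (2021). Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. *Conference on Learning Theory*.

Xu, J., Wang, Y., Chen, X., and Wang, Y.-X. (2025a). Dynamic pricing with adversarially-censored demands. arXiv:2502.06168.

Xu, J., Wang, X., Wang, Y.-X., and Jiang, J. (2025b). Online pricing and allocation with demand learning and fulfillment cost. arXiv:2501.18049.

Zhao, Z., Jiang, F., Yu, Y., and Chen, X. (2023). High-dimensional dynamic pricing under non-stationarity: Learning and earning with change-point detection. arXiv:2303.07570.

## Appendix A: Proofs of Theoretical Results

We use the following construction throughout. Give each pilot or trial its own independent uniform random variables, and generate its shocks from them through the quantile functions of the current $F_t$ and $G_t$. This leaves the law of the process unchanged.

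The output of a task then depends only on its inputs, its own uniform variables, and the environments it meets. It depends on neither inventory nor interruptions. We may therefore speak of the output a task would have produced had a given environment persisted.

**Proof of Proposition 1.** Let $o_t=y_t-\hat y_t$. Since $x_{t+1}\le(1-q_t)y_t$,
$$o_{t+1}=(x_{t+1}-\hat y_{t+1})^+\le(1-q_t)o_t+y_{\max}\mathbb I\{\hat y_{t+1}<\hat y_t\}.$$
The variable $q_t$ is independent of $o_t$ and has mean at least $q_{\min}$. Taking expectations, summing, and using $o_1\le y_{\max}$ gives the claim with $K=y_{\max}/q_{\min}$. Q.E.D.

**Proof of Proposition 2.** We use three standard facts.

- Distribution functions satisfy $\|P-P'\|_1=\int_0^1|P^{-1}-P'^{-1}|$. This quantity bounds the difference between the means of any 1-Lipschitz function under $P$ and $P'$.
- The empirical distribution function of $n$ independent draws has mean absolute error at most $n^{-1/2}$ at each point.
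- A binomial variable $N$ with parameters $(n,\varpi)$ satisfies $\mathbb E[1/(N+1)]\le1/(n\varpi)$.

*Step 1: The pilot.* In Setting N, each average has mean squared error at most $\sigma^2/n$. In Setting C, the usable periods are selected independently of demand, and their number $N$ is binomial with success probability at least $\gamma$. The mean squared error is then at most $\bar D^2\,\mathbb E[2/(N+1)]\le2\bar D^2/(\gamma n)$.

The fitted pair of means is within twice the sampling error of the true pair. Since $g'$ is bounded away from zero on the relevant compact interval, the map from $\theta$ to this pair has a Lipschitz inverse. This proves (a).

*Step 2: Anchors are often in stock in Setting C.* Fix an anchor $(p,y)$, and put $y^+=\min\{y+\zeta2^{-j},y_{\max}\}$ and $Z=(1-q)y^+$. We claim that
$$\mathbb P\{D\le Z\}\ge2\rho. \tag{A.1}$$
If $y^+=y_{\max}$, this follows from (3). Otherwise, apply to (2) the inequality
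$$(z'-D)^+-(z-D)^+\le(z'-z)\,\mathbb I\{D\le z'\}\qquad(z\le z').$$
It gives
$$Q_M(p,y^+)-Q_M(p,y)\ge\zeta2^{-j}\big(m_0-\bar\Lambda\,\mathbb P\{D\le Z\}\big).$$
If (A.1) failed, the right side would exceed $2\cdot2^{-j}$. This contradicts $\ell_M(p,y)\le2^{-j}$.

*Step 3: Location.* We first show that $\mathbb E|\hat\nu_i-\nu(p^i)|\le K/\sqrt n$, conditionally on the pilot. This is immediate in Setting N.

In Setting C, let $P$ be the distribution of demand at $p^i$, and let $z^*=P^{-1}(\rho)$ be its lower $\rho$-quantile. Since $\mathbb P\{D<z^*\}\le\rho$, (A.1) gives $\mathbb P\{Z\ge z^*\}\ge\rho$. By Chebyshev's inequality, $z_0\ge z^*$ except with probability $4/(\rho n)$. In the exceptional case, the error is at most $\bar D$.

When $z_0\ge z^*$, truncating demand at $z_0$ leaves its quantiles up to level $\rho$ unchanged. The value of $\lambda$ is therefore still $\lambda(P)=\nu(p^i)$. Given the $Z_t$, the demands in the kept periods are independent draws from $P$. Since $\lambda$ is $\rho^{-1}$-Lipschitz for $\|\cdot\|_1$, the conditional mean error is at most $\rho^{-1}\bar D(\rho n/2)^{-1/2}$, as required.

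Next, Taylor's theorem gives
$$\nu(p)-\tilde\mu(p)=\phi(p)\cdot(\kappa,\ \alpha-\tilde\alpha,\ \beta-\tilde\beta)+R(p),\qquad |R(p)|\le K\|\theta-\tilde\theta\|^2 .$$
Interpolation through the anchors reproduces the linear term exactly, and clipping does not increase the error. Hence
$$\eta:=\sup_{(p,y)\in S}|\hat\nu(p)-\nu(p)|\le\sum_{i=1}^3|\hat\nu_i-\nu(p^i)|+4\sup|R| .$$
The pilot has size $\sqrt n$, so part (a) yields $\mathbb E\eta\le K/\sqrt n$.

*Step 4: Noise.* Condition on Steps 1 and 2 of the trial, which fix $\hat\nu$ and $\eta$. Define
$$\Xi=\sup_{(p,y)\in S}\Big|\int(\hat\Psi-\Psi)\big((1-q)y-\hat\nu(p)\big)\,G(dq)\Big| .$$
All arguments of $\hat\Psi-\Psi$ here lie in $I$. We show that $\mathbb E\,\Xi\le2\eta+K/\sqrt n$, using the bound $|\xi_s-(\varepsilon_s-\kappa)|\le\eta$.

In Setting N, $\hat\Psi$ is within $\eta$ of $\Psi_n(x)=n^{-1}\sum_s(x-\varepsilon_s)^+$. Let $F_n$ be the empirical distribution function of the $\varepsilon_s$. Then
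$$\sup_I|\Psi_n-\Psi|\le|\Psi_n(-2B)-\Psi(-2B)|+\int_I|F_n-F| .$$
The right side has mean at most $(\sigma+4B)/\sqrt n$.

In Setting C, the variable $\varepsilon-\kappa$ lies in $I$, so $\Psi(x)=\int_{-2B}^xH$. Put
$$\psi(u)=\sup_{(p,y)\in S}\mathbb P\{(1-q)y-\hat\nu(p)>u\}.$$
Fubini's theorem gives
$$\Xi\le\int_I\psi(u)\,|\hat H(u)-H(u)|\,du. \tag{A.2}$$

The order of play depends only on the $q'_s$, so the triples $(q'_s,q_s,\varepsilon_s)$ are i.i.d. with independent components. Hence $N(u)=\sum_s\mathbb I\{U_s>u\}$ is binomial with some success probability $\varpi(u)$. We claim that
$$\varpi(u)\ge\psi(u)^2/2. \tag{A.3}$$
To see this, fix $(p,y)\in S$ and let $E=\{q:(1-q)y-\hat\nu(p)>u\}$. If $q'_s\in E$ and $q_s\le q'_s$, the choice of $(p_s,y_s)$ gives
$$U_s\ge(1-q'_s)y_s-\hat\nu(p_s)\ge(1-q'_s)y-\hat\nu(p)>u .$$
By symmetry, $\mathbb P\{q_s,q'_s\in E,\ q_s\le q'_s\}\ge G(E)^2/2$. Taking the supremum over $S$ proves (A.3).

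Now condition also on all $q'_s$ and $q_s$. Then $\hat H(u)$ is an average of $N(u)$ independent indicators whose means lie in $[H(u-\eta),H(u+\eta)]$. Its mean absolute error is therefore at most
$$H(u+\eta)-H(u-\eta)+\sqrt{2/(N(u)+1)},$$
and this bound also holds when $N(u)=0$. The difference $H(u+\eta)-H(u-\eta)$ integrates to $2\eta$ over $\mathbb R$. By (A.3) and Jensen's inequality,
$$\psi(u)\,\mathbb E\sqrt{2/(N(u)+1)}\le2/\sqrt n .$$
Thus (A.2) gives $\mathbb E\,\Xi\le2\eta+8B/\sqrt n$.

*Step 5: Conclusion.* Both $\hat\Psi$ and $\Psi$ are 1-Lipschitz. Replace $\hat G$ by $G$, then $\hat\Psi$ by $\Psi$, and then $\hat\nu$ by $\nu$. This gives
$$\|\hat Q-Q_M^\circ\|_S\le K\big(\|\hat G-G\|_1+\Xi+\eta\big).$$
Each term has mean at most $K/\sqrt n$, and no constant above involves $n_0$. Q.E.D.

**Proof of Proposition 3.** Ladder $k$ starts only if $4^k\le L$. Its trials have total weight at most
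$$\sum_{j\le k}(2(k-j)+1)2^j\le K2^k .$$
Summing over $k$ bounds the number of trials by $K\sqrt L$.

Ladder $k$ is active only within $I_k=[4^k,8\cdot4^k)\cap[1,L]$. Call a period of $I_k$ *foreign* if its environment is not $M$, and let $\Phi_k$ count these periods. For the analysis, let the ladder run to its end, with environment $M$ outside $I_k$. This does not alter what it does while active.

Let $j^*$ be the first level that $M$ does not fit, with $j^*=\infty$ if there is none. By (6) and the nesting of the sets $S_j$, the loss of ladder $k$ while active is at most
$$\Phi_k+K2^k+8\cdot4^k\,2^{-j^*}. \tag{A.4}$$

Call a trial *spoiled* if it contains a foreign period. Each trial begins at $\tau_k$ plus a deterministic offset. The foreign periods form at most $C+1$ intervals, so a given level-$j$ trial is spoiled with probability at most
$$\big(\Phi_k+(C+1)N_j\big)4^{-k}.$$
By Markov's inequality, the probability that at least a quarter of the level-$j$ trials are spoiled is at most four times this quantity.

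Suppose that $j^*=j$ and that fewer than a quarter of the level-$j$ trials are spoiled. The median misses $Q_M^\circ$ by more than $\epsilon_j$ somewhere, so more than half of these trials are inaccurate for $M$. Hence more than a quarter are both unspoiled and inaccurate.

Condition on $\tau_k$ and on earlier levels that $M$ fits. The unspoiled trials are then independent and satisfy (5), by (6). A union bound over subsets shows that the event just described has probability at most $2^{r_j}(2^{-8})^{r_j/4}\le4^{j-k}$. Consequently,
$$\mathbb P\{j^*=j\}\le4\Phi_k4^{-k}+\min\{1,K(C+1)4^{j-k}\}.$$

For every $x>0$, we have $\sum_{j\ge0}2^{-j}\min\{1,x4^j\}\le4\sqrt x$. The mean of (A.4) is therefore at most $K(\Phi_k+2^k\sqrt{C+1})$. Each period lies in at most two windows $I_k$, so summing over $4^k\le L$ completes the proof. Q.E.D.

**Proof of Proposition 4.** *(a)* Suppose that each check of type $i$ fails with conditional probability at most $2^{-8}$. Let $f_v$ count the failures among the first $v$ such checks. Then $4^{4f_v-v}$ is a nonnegative supermartingale, because $(1+255/256)/4<1$. An alarm of type $i$ requires $4f_v-v\ge4i+1$. By the maximal inequality, its probability is at most $4^{-4i-1}$. These bounds sum to less than $0.26$.

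Condition on the history at the start of an epoch, and imagine that the environment of its first period persists.

- In APO-S, the opening pilot is accurate except with probability $2^{-8}$. When it is accurate, every accurate check passes.
- In APO-G, suppose that every earlier median is within its tolerance $\epsilon_i$ of $Q^\circ_M$. By (5) and (6), the median at level $j$ misses by more than $\epsilon_j$ with probability at most $2^{r_j}(2^{-8})^{r_j/2}\le2^{-r_j}$. These probabilities sum to $1/6$. Until such a miss occurs, checks satisfy (5) and every accurate check passes.

In both cases, the probability of ever raising an alarm is at most $1/2$.

Call an epoch *false* if it ends in an alarm although its environment was constant. We have shown that each epoch is false with conditional probability at most $1/2$. Every other epoch either contains a change or is the last one. Hence $\mathbb EJ\le\mathscr C+1+\mathbb EJ/2$. Since $J\le T$, part (a) follows.

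*(b)* Let $V_e$ be the final value of the counter in epoch $e$. One toss of type $i$ increases $V^2$ in expectation by
$$\frac{2^{-i}}{V+2^i}\cdot2^i(2V+2^i)\le2 .$$
There are at most $\chi$ tosses per period, so $\mathbb E\sum_eV_e^2\le2\chi T$.

Suppose that epoch $e$ opens $a_i\ge1$ audits of type $i$. Consider the moment when its last check of that type starts. Let $v$ checks of that type be complete by then, with $f$ failures.

In each audit, passes exceed failures by at most one, so $v-2f\le a_i$. No alarm has occurred, so $f\le i+v/4$. It follows that $v\le2a_i+4i$, and at most $3a_i+4i$ checks of type $i$ are started.

In APO-G, an available type satisfies $(2i+3)4^i\le L_e$, and in APO-S only $i=0$ occurs. Since $V_e=\sum_ia_i2^i$, both versions satisfy
$$V_e\le W_e\le3V_e+4\sum_{i\text{ available}}i\,2^i\le3V_e+8\sqrt{\chi L_e}.$$
This proves the first bound. The second follows from the first, part (a), and the Cauchy–Schwarz inequality.

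*(c)* A *segment* is a maximal interval of constant environment. A *piece* is a nonempty intersection of a segment with an epoch. There are at most $\mathscr C+J$ pieces. Within a piece, $i(t)$ remains constant once it is defined.

Let $d_t$ be the number of periods from $t$ to the end of its segment, inclusive. Fix $R>0$, and call $t$ *late* if $i(t)$ is defined and $d_t2^{-i(t)}<R$. Late periods contribute at most $R$ to $X$ in each piece.

Call an audit *relevant* if it opens in a period $t$ that is not late and its type is $i(t)$. In every exposed period, the coin of type $i(t)$ is tossed. Given that it is tossed, the conditional mean of $(V+2^{i(t)})\,\mathbb I\{\text{heads}\}$ is $2^{-i(t)}$. Let $V^+$ denote the value of the counter just after an audit opens. Using part (a), we obtain
$$\mathbb EX\le3(\mathscr C+1)R+\mathbb E\sum_{\text{relevant audits}}V^+. \tag{A.5}$$

Consider a relevant audit opened at $t$, write $i=i(t)$, and imagine that $M_t$ persists. We claim that its checks fail independently, each with probability at least $1-2^{-8}$.

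- In APO-S, an accurate check has $\|\tilde\theta-\bar\theta\|\ge3\delta_{\min}/8$, and so it fails.
- In APO-G, $M_t$ fits all levels below $i$, so (5) applies by (6). Since $M_t$ does not fit level $i$, an accurate check differs from $\hat Q_i$ by more than $2\epsilon_i$ somewhere, and so it fails.

Call the audit *persistent* if, in this imagined sequence of checks, passes never outnumber failures. By the gambler's ruin formula, this has probability at least $1-1/255\ge1/2$, given the history at the opening. The last term of (A.5) is therefore at most twice the corresponding sum over persistent audits.

A persistent audit actually stays open until its piece ends. No other audit of its type can open meanwhile, so each piece has at most one. If the piece is not the last of its epoch, it extends to the end of its segment. The $d_t$ periods beginning at $t$ are then all given to audits of type at most $i$.

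Assign the value $2^{-i'}$ to each period given to an audit of type $i'$. The $d_t$ periods just described have total value at least $d_t2^{-i}\ge R$. A check of type $i'$ lasts at most $K4^{i'}$ periods, so the total value in epoch $e$ is at most $KW_e$. Hence epoch $e$ has at most $1+KW_e/R$ persistent audits.

Since $V^+\le V_e\le W_e$, we conclude that
$$\mathbb EX\le3(\mathscr C+1)R+2\,\mathbb E\sum_eW_e\Big(1+\frac{KW_e}R\Big).$$
Take $R=\sqrt{\chi T/(\mathscr C+1)}$ and apply part (b). Q.E.D.

**Proof of Theorem 1.** We first bound the expected total loss of the targets.

*APO-S.* The opening pilots and the checks occupy at most $K(J+\sum_eW_e)$ periods, each with loss at most one.

Condition on the coins and on the uniform variables of all opening pilots and checks. These determine the epochs, the vectors $\bar\theta$, and the set of background periods. They are independent of the background's random variables. Thus each background faces a deterministic sequence, with at most $\mathscr C_e$ changes, where $\sum_e\mathscr C_e\le\mathscr C$.

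By separation, at most one environment in the sequence has $\|\theta-\bar\theta\|<\delta_{\min}/2$. Take it as $M$ in Proposition 3, choosing $M$ arbitrarily if there is none. Every background period with a different environment is exposed. The expected loss of all backgrounds is therefore at most
$$K\,\mathbb E\Big[\sum_e\sqrt{(\mathscr C_e+1)L_e}+X\Big]\le K\,\mathbb E\Big[\sqrt{(\mathscr C+J)T}+X\Big].$$

*APO-G.* Consider a period $t$ of a level-$j$ trial, outside its pilot. The trial may be a check or part of the background.

- If $i(t)$ is undefined or $i(t)\ge j$, then (6) bounds the loss by $K2^{-j}$.
- If $i(t)<j$, then the period is exposed and $S_j\subseteq S_{i(t)}$. By (6), the loss is at most $2^{-i(t)}+K2^{-j}$.

Including the pilots, the total loss is at most $X$ plus $K$ times the weight of all trials started.

The checks of epoch $e$ have weight $W_e$. If its background reaches level $j\ge1$, then $r_{j-1}4^{j-1}\le L_e$. The background trials therefore have weight at most $K\sqrt{\chi L_e}$. The expected total loss is at most
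$$K\,\mathbb E\Big[X+\sum_eW_e+\sqrt{\chi JT}\Big].$$

In both versions, Proposition 4 and Jensen's inequality now bound the expected loss of the targets by $K\sqrt{\chi(\mathscr C+1)T}$.

It remains to account for inventory. A trial lowers its target at most five times. Every new pilot or trial begins at $y_{\max}$. Any other decrease occurs when an interrupted task resumes, which requires an audit to have closed. Epoch $e$ therefore has at most $K(W_e+\sqrt{\chi L_e})$ decreases.

By Propositions 1 and 4 and the Lipschitz property of $Q_M$ in $y$, replacing the targets by the actual decisions adds at most $K\sqrt{\chi(\mathscr C+1)T}$. Substituting the two values of $\chi$ proves both parts. Q.E.D.

**Proof of Theorem 2.** *Step 1: The instance.* Let $g(x)=x$, $x_1=0$, $b=w=0$, and $h=c$. Let $q$ be uniform on $[0,1]$. Let $\varepsilon$ have density $f(x)\propto(1-16x^2)^2$ on $[-1/4,1/4]$. Put $v=1+\operatorname{Var}\varepsilon\in(1,17/16)$ and $c=v/8$.

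The two demand curves are $\mu_i(p)=1+\beta_i(p-1)$ for $i=0,1$. Here $\beta_0=v/2-2$, and $\beta_1\in(-2,0)$ is any other value. Whenever $0\le D\le y$ almost surely, (2) becomes
$$Q_i(p,y)=p\mu_i(p)-\frac{p\,(\mu_i(p)^2+v-1)}{2y}-cy .$$
At $(1,2)$, the gradient of $Q_0$ vanishes, and
$$\partial_{pp}Q_0=\beta_0-\frac{\beta_0^2}2<-2,\qquad \partial_{yy}Q_0=-\frac v8<-\frac18,\qquad |\partial_{py}Q_0|=\frac{2-v}4<\frac14 .$$
Hence $Q_0$ is strongly concave on $\mathscr A=[1-r,1+r]\times[2-r,2+r]$ for some $r\in(0,1/10]$.

On this set, demand lies in $[1/2,3/2]$ under both curves. Thus (3) holds with $\bar D=3/2$ and $\gamma=m_0=1/4$. Moreover, $x_{t+1}\le y_{\max}-1/2<y_{\min}$, so the inventory constraint never binds.

The functions $Q_1(1,\cdot)$ and $Q_0(1,\cdot)$ coincide and are maximized at $y=2$. However, $\partial_pQ_1(1,2)=(\beta_1-\beta_0)/2\ne0$, so the price 1 is not optimal under curve 1. By strong concavity and continuity, there is a constant $c_1>0$ such that the losses under the two curves satisfy
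$$\ell_0(p,y)\ge c_1(p-1)^2\ \text{ on }\mathscr A,\qquad \ell_1(p,y)\ge c_1\ \text{ if }|p-1|\le c_1. \tag{A.6}$$

Finally, $\sqrt f$ is Lipschitz with compact support. The Hellinger affinity between the two laws of one observation at price $p$ is therefore at least $1-K(p-1)^2$. Fix $\eta\in(0,c_1^2)$ with $\sqrt{2K\eta}\le1/4$.

*Step 2: The sequence.* Divide the horizon into $A=\lceil C/2\rceil$ blocks of length $n=\lfloor T/A\rfloor$. Any remaining periods keep the last environment. In each block, mark $l=\lfloor\sqrt n\rfloor$ disjoint windows of $l$ periods.

We choose the environments block by block. With the earlier blocks fixed, let $\mathbb P_0$ correspond to using curve 0 throughout the current block. For a window, let $Y$ be the sum of $(p_t-1)^2$ over its periods.

If $\mathbb E_0Y\ge\eta/4$ for every window, use curve 0 throughout the block. By (A.6), the regret in this block is at least $c_1\eta l/4$.

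Otherwise, some window has $\mathbb P_0\{Y\le\eta\}\ge3/4$. Switch to curve 1 from the start of that window to the end of the block, and call the resulting law $\mathbb P_1$.

Consider the policy's internal randomness together with its observations through that window. Stop this record just before the observation of the first period whose price takes the running sum in the window above $\eta$. The stopped record determines the event $\{Y\le\eta\}$.

The affinity between its laws under $\mathbb P_0$ and $\mathbb P_1$ is an expectation of the product of the one-period affinities. This is seen by normalizing the geometric mean of the two conditional densities in each period. Along every path, that product is at least $1-K\eta$. The total variation distance is therefore at most $\sqrt{2K\eta}\le1/4$, and so $\mathbb P_1\{Y\le\eta\}\ge1/2$.

On the event $\{Y\le\eta\}$, every price in the window is within $c_1$ of 1. By (A.6), the regret in this block is at least $c_1l/2$.

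Later choices do not affect the regret in earlier blocks. The resulting sequence is separated, with $\delta_{\min}=\sqrt2\,|\beta_1-\beta_0|$, and has at most $2A-1\le C$ changes. Its regret is at least a constant multiple of $Al\ge\sqrt{AT/8}\ge\sqrt{CT}/4$. Q.E.D.
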